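\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\cs}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Posterior sampling in nearly linear expected time for well-specified hierarchical Vecchia models with censored, binary, and count data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
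Hierarchical Vecchia (HV) priors allow exact inference on a Gaussian field in linear time when the data are Gaussian. For other data they are combined with a Laplace approximation, whose error is uncontrolled and which does not accommodate hard constraints. We show how to sample the true posterior. Consider an HV prior on $n$ sites, with conditioning sets of size at most $N$ and a correlation matrix of condition number $\kappa$. For threshold, censored, probit, logistic, or Poisson data generated by the model, our algorithm has expected total-variation error at most $\varepsilon$ for the entire field. It uses $n\cdot\mathrm{poly}(N,\log(n\kappa/\varepsilon))$ real-arithmetic operations in expectation, whatever the prior means, the prior variances, and the noise level. For gamma data, rounded data, and Laplace or uniform noise, the cost is multiplied by the signal-to-noise ratio. For stable linear evolution with HV sparsity, we obtain a filter whose error and cost per step are bounded uniformly in time.
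\end{abstract}

\section{Introduction}

Environmental data often record only whether a field exceeds a threshold, its value above a detection limit, or a count of events. The usual model is a latent Gaussian field with a non-Gaussian likelihood at each of $n$ sites. Sparse Cholesky methods descended from \citet{Vecchia1988} make the Gaussian part of this model scalable. In the hierarchical Vecchia (HV) approximation of \citet{JK2022}, the Cholesky factor and its inverse are both sparse, and they remain so after conditioning on Gaussian data.

The non-Gaussian part is commonly handled by a Laplace approximation \citep{Rue2009,Zilber2021}, as in the HV filter and its recent nearest-neighbor successor \citep{Nag2026}. Its error need not vanish when the dimension is comparable to the number of observations \citep{Shun1995}. For noiseless threshold data, the posterior is a normal distribution truncated to an $n$-dimensional orthant, and there is no likelihood curvature from which to build an approximation.

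Samplers avoid this error, but their known guarantees are far from linear in $n$. For probit data augmentation, the mixing bound of \citet{AZ2025} is proportional to the largest eigenvalue of the prior covariance, which is of order $n$ on a fixed domain. The bound for coordinate-wise Gibbs sampling is proportional to a condition number \citep{ALZ2024}. Subpolynomial query bounds are known for smooth, well-conditioned densities \citep{OpenAI2026}, whereas bounds for sampling from general polytopes are superquadratic \citep{Gu2026}. Minimax tilting \citep{Botev2017} and its Vecchia version \citep{Cao2023} give cheap proposals for truncated normal distributions, but without a dimension-free acceptance probability.

Here we show that, for an HV prior and data drawn from the model, the true posterior can be sampled at a cost per site that is polynomial in the conditioning-set size and in logarithms of the other parameters. The likelihoods must be log-concave up to a small error and piecewise regular, and they may have kinks and hard boundaries. For threshold, censored, binary, and Poisson data, the bound is uniform in the scale of the prior. To our knowledge, this is the first nearly linear guarantee for these models that permits one-sided hard constraints or arbitrarily large prior variances.

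The proof has three parts. First, we construct a Markov transition that contracts by an absolute constant in every dimension. It combines exact Hamiltonian motion with reflections \citep{Pakman2014}, random durations \citep{BouRabee2017}, and local velocity jumps of the type used by \citet{Bouchard2018}, \citet{Bierkens2020}, and \citet{Michel2020}. The analysis follows the hypocoercivity method \citep{DMS2015,Andrieu2021,LuWang2022,Eberle2024}. What we add is a choice of jumps whose friction is dominated by the curvature of the likelihood, so that nothing is lost by having $n$ separate jump mechanisms. Second, we show that a transition takes nearly linear work. The sparse covariance factor makes each event cheap, and log-concavity bounds the number of events in terms of the unobserved true field. Third, we obtain starting points by recursively joining two halves of the domain, in the spirit of \citet{Lindsten2017}. The HV cross-covariance of the halves has low rank, so each join needs few annealing steps. Although the intermediate models are not the ones that generated the data, low rank also lets us transfer the required estimates to them.

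Section~\ref{sec:model} gives the model and the main result. Section~\ref{sec:kernel} describes the transition, and Section~\ref{sec:merge} the recursion. Section~\ref{sec:filter} treats filtering, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app:proofs}.

\section{HV models with non-Gaussian data}\label{sec:model}

Consider the model
\begin{equation}\label{eq:model}
x\sim\normal_n(\mu,\Sigma),\qquad y_i\mid x\stackrel{ind}{\sim}g_i(y_i\mid x_i),\qquad i=1,\dots,n .
\end{equation}
An unobserved site has a constant likelihood. We write $\sigma_i^2=\Sigma_{ii}$, and we let $\kappa$ be a known upper bound on the condition number of the correlation matrix of $x$. Throughout, $C$ and $c$ denote positive absolute constants.

\subsection{The HV prior}

The HV conditioning set $\cs_i\subset\{1,\dots,i-1\}$ is the set of ancestors of $i$ in a rooted forest. A matrix has the \emph{HV pattern} if its $(i,j)$ entry vanishes unless $j=i$ or $j\in\cs_i$. We assume that $|\cs_i|\le N$ with $N\ge1$, and that we are given $\Sigma=LL^\top$, where $L$ has the HV pattern and a positive diagonal. For the HV approximation of a covariance matrix, \citet[Props.~1, 3, and 4]{JK2022} obtain $L$ in $\order(nN^2)$ time.

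We also use the fact that underlies their posterior update. Suppose the off-diagonal entries of a positive-definite matrix $H$ vanish except on ancestor--descendant pairs. Then $H^{-1}=\tilde L\tilde L^\top$, where $\tilde L$ and $\tilde L^{-1}$ have the HV pattern and can be computed in $\order(nN^2)$ time. Indeed, eliminating leaves first creates no fill, and ancestry is transitive.

\subsection{Piecewise regular likelihoods}

\begin{definition}\label{def:regular}
A function on $\R$ is \emph{piecewise regular}, with weight $w\ge0$ and knot set $K$, if it equals $\exp\{-wx^2/2-\ell(x)\}$ on a closed interval $I$ of positive length and vanishes elsewhere, where:
\begin{enumerate}
\item $\ell$ is convex and continuous on $I$;
\item $K\subset I$ is finite and contains the finite endpoints of $I$;
\item each component of $I\setminus K$, called a \emph{cell}, is either \emph{flat}, meaning that $\ell$ is affine on it, or \emph{curved}, meaning that it has finite length $\Delta$, that $\ell$ is $C^2$ on it, and that $\sup\ell''\le\min\{3\inf\ell'',\Delta^{-2}\}$ there.
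\end{enumerate}
\end{definition}

\begin{assumption}\label{ass}
There are $q,B\ge1$ such that, for every $i$ and $\lambda\ge1$, each value $y$ comes with a piecewise regular surrogate $\tilde g_i(y\mid\cdot)$, with weight $w_i(y)$ and a set $K_i(y)$ of at most $q\lambda$ knots, such that:
\begin{enumerate}
\item[(a)] $\sup_x\int|\tilde g_i(y\mid x)-g_i(y\mid x)|\,dy\le e^{-\lambda}$;
\item[(b)] if $x$ is normal with any mean and with standard deviation $0<\nu\le\sigma_i$, and $y\sim g_i(\cdot\mid x)$, then
$\Pr\big(\dist(x,K_i(y))\le\delta\min\{\nu,w_i(y)^{-1/2}\}\big)\le B\lambda\delta$ for all $\delta>0$.
\end{enumerate}
\end{assumption}

Here $dy$ is the dominating measure of the data. A surrogate may depend on an independent random number, which we regard as part of $y$. Part (b) says that the true value is not too likely to lie near a knot.

\begin{proposition}\label{prop:examples}
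Assumption~\ref{ass} holds in the following cases.
\begin{enumerate}
\item With absolute constants $q$ and $B$: Gaussian data; threshold data $\mathbf 1\{x_i>c_i\}$; probit, logistic, and log-link Poisson data; and censored data $\max\{c_i,x_i+\tau\xi_i\}$ with $\xi_i\sim\normal(0,1)$ and any $\tau>0$.
\item With $q=\order(1)$ and $B=\order(1+\max_i\sigma_i/\tau)$: rounding to a lattice of mesh $\tau$; additive uniform or asymmetric Laplace noise with density at most $1/\tau$; and, with $\tau=1$, log-link gamma data of fixed shape.
\end{enumerate}
\end{proposition}

\subsection{Main result}

We count operations in exact real arithmetic. Elementary functions, integer parts, the normal distribution function and its inverse, and uniform random numbers have unit cost. So do the retrieval of a knot or weight and the evaluation of $\ell$ or $\ell'$.

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} with an HV prior and Assumption~\ref{ass}. For $\varepsilon\in(0,1)$, let
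\[
\Lambda=N\log(2\kappa)+\log(2nqB/\varepsilon).
\]
If $y$ is drawn from the model, then Algorithm~\ref{alg:merge} takes $\order(qB\,n\Lambda^{11})$ operations in expectation, and the conditional distribution $\hat p(\cdot\mid y)$ of its output satisfies
\[
\E\,\TV\big(\hat p(\cdot\mid y),\,p(\cdot\mid y)\big)\le\varepsilon .
\]
\end{theorem}

The error refers to the joint distribution of all $n$ variables. The cost is nearly linear when $q$, $B$, $N$, and $\log(\kappa/\varepsilon)$ are polylogarithmic in $n$. No stationarity, screening effect, or decay of correlation is assumed.

\section{A transition with dimension-free contraction}\label{sec:kernel}

After absorbing the weights $w_i$ into the prior and whitening, a surrogate posterior on $m$ sites takes the form
\begin{equation}\label{eq:target}
\pi(z)\propto e^{-U(z)}\mathbf 1\{z\in\Omega\},\qquad
U(z)=\tfrac12|z|^2+\sum_{i=1}^m\ell_i(x_i),\qquad x_i=\bar\mu_i+a_i^\top z .
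\end{equation}
Here $\Omega=\{z:x_i\in I_i\text{ for all }i\}$, the $a_i$ are linearly independent, and each $\ell_i$ is as in Definition~\ref{def:regular}.

\subsection{The dynamics}

Let $\bar\ell_i$ be the piecewise linear function obtained by replacing $\ell_i$ with its chord on each curved cell, and let $r_i=\ell_i-\bar\ell_i$. We introduce a velocity $v$ and follow
\begin{equation}\label{eq:flow}
\dot z=v,\qquad \dot v=-z-\sum_i\bar\ell_i'(x_i)a_i ,
\end{equation}
with specular reflection at the faces of $\Omega$. The sum is constant until some $x_i$ meets a knot, so in between each coordinate of $z$ is a harmonic oscillator.

The remainders $r_i$ act through random \emph{collisions}. While $x_i$ is in a curved cell of length $\Delta$, set
\[
\omega_i=\max\{|a_i|,\Delta\},\qquad \phi_i=\omega_i r_i'(x_i),\qquad
u=\frac{a_i^\top v+(\omega_i^2-|a_i|^2)^{1/2}\xi}{\omega_i}.
\]
A collision with marks $(\xi,u')$ occurs with intensity $(\phi_i(u-u'))_+$ relative to the standard bivariate normal distribution of the marks. It replaces $v$ by $v+(u'-u)a_i/\omega_i$. On flat cells there are no collisions. Because $|r_i'|\le\Delta\sup\ell_i''$, Definition~\ref{def:regular} gives
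\begin{equation}\label{eq:friction}
|\phi_i|\le\omega_i/\Delta,\qquad |\phi_i|/\omega_i^2\le3\ell_i''(x_i).
\end{equation}
The first inequality limits the number of collisions. The second says that their friction is at most a multiple of the curvature.

One \emph{transition} $\mathsf P$ draws $v\sim\normal(0,I)$ and $T\sim\mathrm{Exp}(1)$, runs the process for time $T$, and returns $z$.

\begin{proposition}\label{prop:gap}
The transition $\mathsf P$ preserves $\pi$, and $\|\mathsf Pf\|_{L^2(\pi)}\le(1-c)\|f\|_{L^2(\pi)}$ whenever $\int f\,d\pi=0$.
\end{proposition}

\subsection{Fast simulation using the sparse factor}

For each coordinate of $z$ we store its position and velocity at its last update, and its current force from the sum in \eqref{eq:flow}. Reading $x_i$ or processing an event at site $i$ then touches only the nonzero entries of $a_i$. However, one event can change the trajectory of every other site, and we cannot afford to recompute all hitting times. We therefore let a site sleep until it could plausibly reach a knot.

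\begin{algorithm}[One transition]\label{alg:step}
Given $z$ and $\lambda\ge4$, set $h=e^{-\lambda/4}$ and $b_i=\lambda|a_i|h$. Draw $v$ and $T$, and schedule an inspection of every site at time $0$. Use a priority queue to process the following events until time $T$.
\begin{enumerate}
\item \emph{Inspection of site $i$.} Let $k=\lfloor\dist(x_i,K_i)/(2b_i)\rfloor$. Declare the site asleep if $k\ge1$ and awake otherwise. Inspect it again after time $h\max\{k,1\}$.
\item \emph{An awake site meets a knot.} Reflect $v$ if the knot is an endpoint of $I_i$. Otherwise update the cell and the forces.
\item \emph{Candidate collision.} These occur at rate $\lambda\omega_i/\Delta$ for a site in a curved cell. Draw $(\xi,u')$. If $|u-u'|\le\lambda$, apply the collision with probability $(\phi_i(u-u'))_+\Delta/(\lambda\omega_i)$.
\end{enumerate}
After each event, recompute in closed form the next hitting time of each awake site.
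\end{algorithm}

\begin{proposition}\label{prop:cost}
Suppose that each $a_i$ has at most $N'$ nonzero entries, that $\dim z\le mN'$, and that $|K_i|\le q\lambda$. Suppose also that there are points $x_i^*\notin K_i$ for which the density $\varrho_i$ of $x_i$ under $\pi$ satisfies
\begin{equation}\label{eq:density}
\varrho_i(k)\le\lambda/|k-x_i^*|\qquad\text{for all }k .
\end{equation}
Let $d_i=\dist(x_i^*,K_i)$ and $S=\sum_i(1+|a_i|/d_i)$. Let $\mathcal F$ be the event that $\dist(x_i,K_i)<2b_i$ for at least four sites. Started from $\pi$, Algorithm~\ref{alg:step} can be coupled to $\mathsf P$ so that the two agree outside an event of probability at most
\[
C(q\lambda^2S+m/h)e^{-\lambda^2/4}+2\pi(\mathcal F)/h .
\]
The expected work incurred outside that event is $\order\big(q\lambda^4S\{N'+\log(mq\lambda)\}\big)$.
\end{proposition}

We will take $x^*$ to be the true field. It appears only in the analysis.

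\section{Hierarchical annealing of the covariance}\label{sec:merge}

Proposition~\ref{prop:cost} applies only near equilibrium, so we need a sequence of targets, each close to the previous one. Number the sites in depth-first order, so that each site and its descendants form an interval. Let $V$ be an interval of $m$ sites, cut into two halves. Let $\Sigma_0$ be the covariance of $x_V$, and let $\Sigma_1$ be the same matrix with the cross-covariance of the halves set to zero. Define
\[
\Sigma_\theta=(1-\theta)\Sigma_0+\theta\Sigma_1,\qquad P_\theta=\normal_m(\mu_V,\Sigma_\theta),\qquad
\pi_\theta(x_V)\propto P_\theta(x_V)\prod_{i\in V}\tilde g_i(y_i\mid x_i).
\]
Under $\pi_1$ the halves are independent. With $\eta=1/(20\lambda)$, the \emph{schedule} starts at $\theta=1$, multiplies $\theta$ by $1-\eta$ until $\theta\le\eta/\kappa$, and then ends at $\theta=0$.

\begin{proposition}\label{prop:interp}
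Let $\lambda\ge N$ and $\theta\in[0,1]$.
\begin{enumerate}
\item The distribution $\pi_\theta$ is the law of $x_V$ under a target \eqref{eq:target} with $\dim z\le m(2N+1)$, in which $a_i$ has at most $2N+1$ nonzero entries and
\[
|a_i|\le s_i:=\min\{\sigma_i,w_i(y_i)^{-1/2}\}.
\]
Computing this representation and drawing $z$ given $x_V$ takes $\order(mN^3)$ operations.
\item For every function $\varphi$ with values in $[0,1]$, we have $\E_{P_0}\varphi\le(2\kappa)^N(\E_{P_\theta}\varphi)^{1/3}$.
\item If $\theta$ follows $\theta'$ in the schedule, then the set $\mathcal A=\{|\log(P_{\theta'}/P_\theta)|\le1\}$ has probability at least $1-e^{-\lambda}$ under both $P_\theta$ and $P_{\theta'}$.
\end{enumerate}
\end{proposition}

The bounds in Parts 2 and 3 do not depend on the size of the block.

\begin{algorithm}[Posterior sampling]\label{alg:merge}
Set $\lambda=\lceil C_0\Lambda\rceil$ for a sufficiently large absolute constant $C_0$, form the surrogates, and return $\texttt{Sample}(\{1,\dots,n\})$, where $\texttt{Sample}(V)$ is defined as follows.
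\begin{enumerate}
\item If $V$ is a single site, return an exact draw from its surrogate posterior.
\item Otherwise, call \texttt{Sample} independently on the two halves and concatenate the results.
\item For each $\theta<1$ in the schedule, draw $z$ given $x_V$ as in Proposition~\ref{prop:interp}, apply Algorithm~\ref{alg:step} $\lambda$ times, and recompute $x_V$. Return the final $x_V$.
\end{enumerate}
If the total work exceeds $4W/\varepsilon$, where $W=C_1qBn\lambda^{11}$ for a sufficiently large absolute constant $C_1$, stop and return $\mu$.
\end{algorithm}

\section{Filters for spatio-temporal models}\label{sec:filter}

Now consider the state-space model
\begin{equation}\label{eq:ssm}
x_0=0,\qquad x_t\mid x_{t-1}\sim\normal_n(E_tx_{t-1},Q),\qquad y_{ti}\mid x_t\stackrel{ind}{\sim}g_{ti}(y_{ti}\mid x_{ti}).
\end{equation}
The HV filter replaces each filtering distribution by a Gaussian one. We instead apply Algorithm~\ref{alg:merge} to a short window of recent states.

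\begin{theorem}\label{thm:filter}
Let $Q$ be an HV covariance with parameters $N$ and $\kappa$. Suppose that each $E_t$ has the same HV pattern and that $E_tQE_t^\top\preceq\rho^2Q$ for some $\rho\in[0,1)$. Suppose that the $g_{ti}$ are log-concave in $x_{ti}$ and satisfy Assumption~\ref{ass} with $\sigma_i^2=Q_{ii}/(1-\rho^2)$. Let
\[
M=\Big\lceil\frac{C}{1-\rho}\log\frac{2n}{\varepsilon(1-\rho)}\Big\rceil .
\]
For data drawn from \eqref{eq:ssm} and every $t$, one can sample from $p(x_t\mid y_{1:t})$ with expected total-variation error at most $\varepsilon$, using only the last $M$ data vectors. The expected number of operations is
\[
\order\Big(qB\,nM\Big\{MN\log\frac{2\kappa}{1-\rho}+\log(qB)\Big\}^{11}\Big).
\]
\end{theorem}

The assumptions include the separable autoregressive model $E_t=\rho I$. They do not include general advection--diffusion stencils, which connect different branches of the hierarchy.

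Theorem~\ref{thm:main} also applies along the time axis. Recursive bisection of time makes any nondegenerate Gauss--Markov chain with $T$ states in $\R^d$ exactly HV, with $N\le d\lceil\log_2(T+1)\rceil$. For example, a Gaussian random walk in $\R^d$ with standard increments has $\kappa$ polynomial in $T$. If it is observed through signs or Poisson counts, its whole path can be sampled in $T\cdot\mathrm{poly}(d,\log(T/\varepsilon))$ expected operations, although its variance is unbounded.

\section{Conclusions}\label{sec:conclusion}

For HV priors and the likelihoods considered here, nearly linear cost does not require a Gaussian approximation of the posterior. The sparse covariance factor makes each event of the sampler cheap, and the low-rank cross-covariances supply its starting points.

The guarantees are averages over data from the assumed model. They do not cover arbitrary data, or data from a process that the HV prior only roughly approximates. The exponent $11$ is crude, we have not analyzed rounding error, and we report no numerical experiments. We also do not know how to remove the signal-to-noise factor for the likelihoods in Part 2 of Proposition~\ref{prop:examples}.

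\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
If all knots lie in a set of $k$ points that does not depend on $y$, the probability in (b) is at most $k\delta$. Gaussian and threshold likelihoods are already piecewise regular, with no knots and one knot, respectively.

For logistic data, $\ell''\le1/4$ and $|\ell'''|\le\ell''$. Place knots at the integers in $[-\lambda-3,\lambda+3]$, and continue $\ell$ beyond the outermost knots with its asymptotic slopes. This preserves convexity and changes $\ell$ by at most $e^{-\lambda-2}$.

For $\ell=-\log\Phi$, we have $0<\ell''<1$ and $|(\log\ell'')'|\le C(1+|x|)$. Divide $[-C\sqrt\lambda,C\sqrt\lambda]$ into $\order(\lambda)$ cells of length $c/\sqrt\lambda$. Set the likelihood to zero on the left of this interval and keep it constant on the right. Definition~\ref{def:regular} is invariant under affine changes of $x$, so this handles probit data and censored outcomes for every $\tau$. Uncensored outcomes have Gaussian likelihoods.

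For Poisson data with $y\le1600\lambda$, replace $e^x$ in $e^x-yx$ by $\max\{e^x,e^{-\lambda-2}\}$, and set the likelihood to zero where $e^x>C\lambda$. A fixed set of $\order(\lambda)$ knots suffices, and for large $C$ the contribution to (a) is at most $e^{-\lambda}/2$.

For $y>1600\lambda$, take a uniformly shifted grid of mesh $y^{-1/2}$, and let $I$ be the smallest union of its cells covering $|x-\log y|\le3\sqrt{\lambda/y}$. With $w=y/2$, we have $\ell''=e^x-y/2\in[0.4y,0.61y]$ on $I$, so all cells are curved. Outside $I$, the quantity $e^x-y-y(x-\log y)$ is at least $3\lambda$. By the Chernoff bound, this has probability at most $2e^{-3\lambda}$ for every $x$. The random shift contributes at most $2\sqrt2\,\delta$ to (b).

Rounding, uniform, and Laplace likelihoods have only flat cells and at most two knots. The probability in (b) is $\order(\delta(1+\nu/\tau))$, by the density of $x$ for rounding and by the density of the noise otherwise. For gamma data with shape $\alpha$, treat the term $\alpha ye^{-x}$ as we treated $e^x$ for small counts. The $\order(\lambda)$ knots are fixed shifts of $\log y$, which has a bounded density given $x$.
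\end{proof}

\begin{lemma}\label{lem:poisson}
Let $\pi$ be as in \eqref{eq:target}, and let $f$ be bounded with mean zero. There is a function $\psi$, of class $H^2$ on bounded parts of $\Omega$, such that $\tr\nabla^2\psi-\nabla U^\top\nabla\psi=-f$, the normal derivative of $\psi$ vanishes on the faces of $\Omega$, and
\begin{equation}\label{eq:bochner}
\E_\pi\Big[\|\nabla^2\psi\|_F^2+|\nabla\psi|^2+\sum_i\ell_i''(x_i)(a_i^\top\nabla\psi)^2\Big]\le\E_\pi f^2 .
\end{equation}
\end{lemma}

\begin{proof}
Extend each $\ell_i$ beyond $I_i$ by its tangents, add $k\dist(\cdot,I_i)$, and mollify at scale $k^{-2}$. The resulting potentials $U_k$ are smooth and strongly convex, with bounded Hessians. Their densities $\pi_k$ converge to $\pi$ in $L^1$ and locally uniformly on $\Omega$. Let $\psi_k$ solve the equation for $U_k$ on the whole space, with $f$ centered under $\pi_k$. The integrated Bochner identity \citep{BGL2014} states that
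\[
\E_{\pi_k}\big[\|\nabla^2\psi_k\|_F^2+\nabla\psi_k^\top\nabla^2U_k\nabla\psi_k\big]=\var_{\pi_k}f .
\]
After subtracting constants, a subsequence converges weakly in $H^2$ on bounded parts of $\Omega$, with gradients converging almost everywhere. Lower semicontinuity and Fatou's lemma give \eqref{eq:bochner}.

For smooth compactly supported $\chi$ on the whole space, the weak equation passes to the limit as $\E_\pi\nabla\psi^\top\nabla\chi=\E_\pi f\chi$. The integrals outside $\Omega$ vanish in the limit by the Cauchy--Schwarz inequality. This gives both the differential equation and the boundary condition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $\E$ and $\|\cdot\|$ refer to $\Pi=\pi\otimes\normal(0,I)$, and set $R=\sum_ir_i(x_i)$, which is bounded and Lipschitz.

\emph{Invariance.} The flow \eqref{eq:flow} is Hamiltonian and preserves $e^R\Pi$. It is defined for all time from almost every point, by the usual argument for billiards \citep[Ch.~6]{CFS1982}. Namely, tangential and simultaneous hits have measure zero, the map from one hit to the next preserves a finite flux measure, and recurrence of this map excludes accumulation of hitting times. Write $\D$ for the derivative along the flow. If $F$ is absolutely continuous along almost every trajectory and $F$, $|v|F$, and $\D F$ are integrable, then
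\begin{equation}\label{eq:parts}
\E[\D F]=\E[F\,v^\top\nabla R].
\end{equation}

Let $\mathcal Q_i$ be the jump operator of site $i$. The variable $u$ is the component of the standard normal vector $(v,\xi)$ along a unit vector, and a collision replaces this component by $u'$. Condition on $z$ and on the orthogonal components, and regard $F$ as a function of $u$. Since
\[
k_i:=(\phi_i(u-u'))_+=\tfrac12\phi_i(u-u')+\tfrac12|\phi_i||u-u'|,
\]
exchanging $u$ and $u'$ gives
\begin{equation}\label{eq:balance}
\E_{u,u'}\big[k_i\{F(u')-F(u)\}\big]=-\phi_i\,\E_u[uF(u)].
\end{equation}
Hence $\sum_i\E[\mathcal Q_iF]=-\E[Fv^\top\nabla R]$, which cancels \eqref{eq:parts}. Thus $\Pi$ solves the integrated forward equation. The law of the process started from $\Pi$ and killed at explosion is the minimal solution, so it is at most $\Pi$. The jump rate is $\Pi$-integrable, so there is no explosion and $\Pi$ is invariant.

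\emph{Contraction.} By density, we may assume that $f$ is bounded. Let $H(z,v)$ be the expected value of $f$ at time $T$ for the process started at $(z,v)$. Then $\|\mathsf Pf\|\le\|H\|$. Conditioning on the first collision shows that $H$ is absolutely continuous along the flow and that $\mathcal LH=H-f$, where $\mathcal L=\D+\sum_i\mathcal Q_i$. Put
\[
\delta_iH=H(u')-H(u),\qquad
\mathcal E=\tfrac12\sum_i\E[k_i(\delta_iH)^2]=\tfrac14\sum_i\E\big[|\phi_i||u-u'|(\delta_iH)^2\big].
\]
From $\E[\mathcal L(H^2)]=0$ we get $\E[H\mathcal LH]=-\mathcal E$, and therefore
\begin{equation}\label{eq:energy}
\gamma^2:=\|f\|^2-\|H\|^2=2\mathcal E+\|H-f\|^2 .
\end{equation}
It suffices to prove that $\|f\|\le C\gamma$.

Take $\psi$ from Lemma~\ref{lem:poisson}, and let $G=v^\top\nabla\psi$ and $Z=v^\top\nabla^2\psi\,v-\tr\nabla^2\psi$. By \eqref{eq:bochner}, $\|G\|\le\|f\|$ and $\|Z\|\le\sqrt2\|f\|$. Also, $\E[fZ]=0$. The function $G$ is locally $H^1$, and reflections leave it unchanged because of the boundary condition. It is therefore absolutely continuous along almost every trajectory, with $\D G=Z-f+\nabla R^\top\nabla\psi$. Applying \eqref{eq:parts} to $HG$ yields
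\begin{equation}\label{eq:test}
\E[G(H-f)]=\E[Hf]-\E[(H-f)Z]+\sum_iT_i,
\end{equation}
where $T_i=\E\big[G\mathcal Q_iH+Hr_i'\{G\,a_i^\top v-a_i^\top\nabla\psi\}\big]$.

Only curved cells contribute to $T_i$. Under the conditioning used above, $G=G_0+\beta_iu$, where $G_0$ is constant and $\beta_i=a_i^\top\nabla\psi/\omega_i$. Because $\xi$ has mean zero and is independent of $HG$, we may replace $r_i'a_i^\top v$ in $T_i$ by $\phi_iu$. The terms containing $G_0$ then cancel by \eqref{eq:balance}, leaving
\[
T_i=\E\big[\beta_i\{k_iu\,\delta_iH+\phi_i(u^2-1)H(u)\}\big]
=\E\big[\beta_i\,\delta_iH\{k_iu-\tfrac12\phi_i(u^2-u'^2)\}\big].
\]
The last expression in braces is at most $2|\phi_i||u-u'|(|u|+|u'|)$ in absolute value. By the Cauchy--Schwarz inequality, \eqref{eq:friction}, and \eqref{eq:bochner},
\[
\sum_i|T_i|\le C\mathcal E^{1/2}\Big(\sum_i\E[|\phi_i|\beta_i^2]\Big)^{1/2}\le C\gamma\|f\| .
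\]
Finally, $\E[Hf]\ge\|f\|^2-\gamma\|f\|$ by \eqref{eq:energy}. Substituting these bounds into \eqref{eq:test} gives $\|f\|^2\le C\gamma\|f\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
We count events in the exact stationary process. Its duration is independent of the motion and has mean one.

\emph{Knots.} By the area formula, the crossing rate of almost every level $k$ by $x_i$ is $\varrho_i(k)\E|a_i^\top v|\le\varrho_i(k)|a_i|$. A path that meets a knot crosses all sufficiently close levels on one side of it. By Fatou's lemma and \eqref{eq:density}, each knot is met at rate at most $2\lambda|a_i|/d_i$. The total rate is $\order(q\lambda^2S)$.

\emph{Collisions.} A curved cell has probability at most $\Delta\lambda/d_i$. This follows from \eqref{eq:density} if the cell does not contain $x_i^*$, and from $d_i\le\Delta$ if it does. Since $\omega_i/\Delta\le1+|a_i|/\Delta$, the expected sum of $\omega_i/\Delta$ over sites in curved cells is at most $q\lambda^2S$. Candidates thus occur at rate at most $q\lambda^3S$. The algorithm omits exactly the collisions with $|u-u'|>\lambda$, and by \eqref{eq:friction} these have rate $\order(q\lambda^2Se^{-\lambda^2/4})$.

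\emph{Sleeping sites.} Let $Y$ be the distance traveled by $x_i$ between two consecutive multiples of $h$. At each time $a_i^\top v/|a_i|$ is standard normal, so Jensen's inequality gives $\E\exp\{Y^2/(4h^2|a_i|^2)\}\le\sqrt2$. Hence $\Pr(Y>b_i)\le\sqrt2e^{-\lambda^2/4}$. The expected number of multiples of $h$ in $[0,T]$ is at most $2/h$.

Define the exceptional event by the occurrence of an omitted collision, of some $Y>b_i$, or of $\mathcal F$ at a multiple of $h$. It has the stated probability. Outside it, no sleeping site meets a knot, so the simulation is exact. At most three sites are awake once the inspections at a given time are complete, and at most six during them. Each event therefore costs $\order(N'+\log(mq\lambda))$, as does the initialization of each site.

\emph{Inspections.} Write $D_i=\dist(x_i,K_i)$. During a sleep that begins at distance $D$, we have $D_i\le3D/2$, and the sleep lasts at least $D/(4b_i)$ steps of length $h$. An inspection that finds the site awake has $b_i/D_i>1/2$. So the number of inspections of site $i$ is at most $1+6\sum\min\{1,b_i/D_i\}$, where the sum runs over the multiples of $h$ in $[0,T]$.

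Within distance $d_i/2$ of a knot $k$, we have $\varrho_i\le2\lambda/d_i$. Using $\log_+(d_i/b_i)\le d_i/|a_i|+\lambda$, we obtain
\[
\E\min\Big\{1,\frac{b_i}{|x_i-k|}\Big\}
\le\frac{2b_i}{d_i}+\frac{4\lambda b_i}{d_i}\Big(1+\log_+\frac{d_i}{b_i}\Big)
\le Ch\lambda^3\Big(1+\frac{|a_i|}{d_i}\Big).
\]
Summing over knots, sites, and times gives $\order(q\lambda^4S)$ inspections.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interp}]
\emph{Part 1.} Associate with column $j$ of $L$ the interval formed by $j$ and its descendants, intersected with $V$, and discard columns whose interval is empty. The intervals are nested or disjoint, and each site lies in at most $N+1$ of them. A column whose interval crosses the cut belongs to an ancestor of the first site of the right half, so there are at most $N$ such columns. Similarly, at most $N$ columns have $j\notin V$.

Replace each crossing column $(l_{\rm left},l_{\rm right})$ by the two columns
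\[
\sqrt{1-\theta/2}\,(l_{\rm left},l_{\rm right}),\qquad \sqrt{\theta/2}\,(l_{\rm left},-l_{\rm right}),
\]
both associated with the original interval. This gives a matrix $A_0$ with $A_0A_0^\top=\Sigma_\theta$. Inclusion of intervals, with ties broken arbitrarily, arranges its columns in a forest. Each row is supported on a path from a root containing at most $2N+1$ columns.

Let $D_w=\mathrm{diag}(w_i)$. The fact in Section~\ref{sec:model} applies to $I+A_0^\top D_wA_0$ and gives $(I+A_0^\top D_wA_0)^{-1}=\tilde L\tilde L^\top$. Completing the square yields \eqref{eq:target}, with $a_i^\top$ the rows of $A_0\tilde L$. These rows are supported on the same paths, and $|a_i|^2=[(\Sigma_\theta^{-1}+D_w)^{-1}]_{ii}\le s_i^2$.

The law of the latent variables given $x_V$ does not depend on the likelihood. Write $x_V-\mu_V=L_0z_0+F\zeta$, where $L_0$ consists of the original, possibly rescaled, columns $j\in V$, and $F$ consists of the at most $2N$ others. The matrix $L_0$ is sparse, triangular, and invertible. Given $x_V$, the vector $\zeta$ is normal with precision $I+(L_0^{-1}F)^\top L_0^{-1}F$. We draw it, solve for $z_0$, and apply the affine whitening map. All of this takes $\order(mN^2+N^3)$ operations.

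\emph{Part 2.} The cross-covariance has rank at most $N$. Let $c_j$ be its nonzero canonical correlations. In coordinates where $\Sigma_1=I$, the matrices $\Sigma_\theta$ are simultaneously diagonal, with at most $2N$ entries $1\pm(1-\theta)c_j$ and all other entries equal to one. Since $\Sigma_0\succeq\Sigma_1/\kappa$, we have $1-c_j\ge1/\kappa$. The variance ratios $e_j$ of $P_0$ to $P_\theta$ therefore lie in $[1/\kappa,2]$, and
\[
\E_{P_\theta}(P_0/P_\theta)^{3/2}=\prod_je_j^{-1/4}\Big(\frac{3-e_j}{2}\Big)^{-1/2}\le(\sqrt2\,\kappa^{1/4})^{2N}.
\]
H\"older's inequality and $\varphi^3\le\varphi$ give the claim.

\emph{Part 3.} The variance ratios of $P_{\theta'}$ to $P_\theta$ lie in $[1-\eta,1+2\eta]$. For the last step, this uses $\theta'\le\eta/\kappa$. Hence $|\log(P_{\theta'}/P_\theta)|\le\eta(2N+|\zeta|^2)$, where $\zeta$ now collects the nontrivial coordinates, standardized under $P_\theta$. Under either distribution, $|\zeta|^2$ is stochastically at most $2\chi^2_{2N}$. The probability of $\mathcal A^c$ is thus at most $\Pr(\chi^2_{2N}>9\lambda)\le2^Ne^{-9\lambda/4}\le e^{-\lambda}$.
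\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(x^*,y)$ be drawn from the model. A \emph{stage} is a block $V$ together with a value $\theta<1$ of the schedule. There are $\order(\lambda^2)$ stages per block, and each site lies in $\order(\lambda)$ blocks. Call a quantity \emph{negligible} if it is at most $\lambda^Ce^{C\Lambda-\lambda/C}$, with $C$ independent of $C_0$. Sums over all stages and sites preserve this property, and a negligible quantity is below $\varepsilon/4$ once $C_0$ is large enough. We ignore the cap on the work until the last step.

\emph{Step 1: transfer between models.} Let $J_\theta$ be the law of $(x_V,y_V)$ under the prior $P_\theta$ and the true likelihoods. The actual law is $J_0$. By Assumption~\ref{ass}(a), the products of the true and surrogate likelihoods differ by at most $(1+e^{-\lambda})^n-1\le2ne^{-\lambda}$ in $L^1(dy)$. For nonnegative functions $a$ and $b$, the normalized versions are within total variation $\|a-b\|_1/\|a\|_1$. Consequently,
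\begin{equation}\label{eq:surrogate}
\E_{J_\theta}\TV\big(\pi_\theta,J_\theta(\cdot\mid y_V)\big)\le2ne^{-\lambda}.
\end{equation}
For any set $\mathcal B$ of pairs $(x_V,y_V)$, with sections $\mathcal B_y$, Part 2 of Proposition~\ref{prop:interp} now gives
\begin{equation}\label{eq:transfer}
J_0(\mathcal B)\le(2\kappa)^NJ_\theta(\mathcal B)^{1/3},\qquad
\E_{J_0}\pi_\theta(\mathcal B_y)\le(2\kappa)^N\{J_\theta(\mathcal B)+2ne^{-\lambda}\}^{1/3}.
\end{equation}

\emph{Step 2: the true field bounds the densities.} Let $F_i$ be the distribution function of $x_i$ under $\pi_\theta$, and consider
\[
\mathcal B=\big\{\min\{F_i(x_i),1-F_i(x_i)\}<e^{-\lambda}\big\}.
\]
We have $\pi_\theta(\mathcal B_y)=2e^{-\lambda}$, so $J_\theta(\mathcal B)\le4ne^{-\lambda}$ by \eqref{eq:surrogate}. By \eqref{eq:transfer}, $J_0(\mathcal B)$ is negligible.

The marginal density $\varrho_i$ is log-concave, so its hazard rate $\varrho_i/(1-F_i)$ is nondecreasing. If the true pair lies outside $\mathcal B$, then for $k<x_i^*$,
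\[
\varrho_i(k)(x_i^*-k)\le\int_k^{x_i^*}\frac{\varrho_i}{1-F_i}\le\log\frac1{1-F_i(x_i^*)}\le\lambda .
\]
The case $k>x_i^*$ is symmetric. This proves \eqref{eq:density}.

Assumption~\ref{ass}(b) gives $\Pr(s_i/d_i>u)\le B\lambda/u$. Thus $s_i/d_i\le e^\lambda$ except with negligible probability, and
\begin{equation}\label{eq:slack}
\E\min\{s_i/d_i,e^\lambda\}\le1+B\lambda^2 .
\end{equation}

\emph{Step 3: few sites are awake.} Under $P_\theta$, the conditional standard deviation of $x_i$ given any other sites lies in $[\sigma_i/\sqrt\kappa,\sigma_i]$. Apply Assumption~\ref{ass}(b) to four sites in turn, conditioning each time on the previous sites and their data. Since $2b_i\le2\lambda hs_i$ and $h^4=e^{-\lambda}$,
\[
J_\theta(\mathcal F)\le n^4(2B\lambda^2\sqrt\kappa)^4e^{-\lambda}.
\]
By \eqref{eq:transfer}, $\E_{J_0}\pi_\theta(\mathcal F)/h$ is negligible, because $e^{-\lambda/3}/h=e^{-\lambda/12}$.

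\emph{Step 4: one stage with an exact input.} Let $\theta'$ precede $\theta$. By Part 3 of Proposition~\ref{prop:interp} and \eqref{eq:transfer}, both $\pi_\theta(\mathcal A^c)$ and $\pi_{\theta'}(\mathcal A^c)$ have negligible expectation. Call $(x^*,y)$ \emph{good} if, at all stages and sites, \eqref{eq:density} holds, $s_i/d_i\le e^\lambda$, and $\pi_\theta(\mathcal A)\ge1/2$. The pair is good except with negligible probability.

Fix a good pair. The ratio $\pi_{\theta'}/\pi_\theta$ equals $P_{\theta'}/P_\theta$ divided by its mean under $\pi_\theta$, and that mean is at least $1/(2e)$. So the restriction of $\pi_{\theta'}$ to $\mathcal A$ is at most $2e^2\pi_\theta$. This bound persists under the lift to $z$ and under exact transitions.

Start the stage from an exact draw of $\pi_{\theta'}$. By Proposition~\ref{prop:gap}, $\lambda$ exact transitions end within total variation $\pi_{\theta'}(\mathcal A^c)+2e^2(1-c)^\lambda$ of $\pi_\theta$. On the event that the input lies in $\mathcal A$, both bounds of Proposition~\ref{prop:cost} hold for every transition, up to the factor $2e^2$. Since $S\le2ne^\lambda$, Step 3 shows that the probability of an exceptional event, averaged over good pairs, is negligible. By \eqref{eq:slack}, $S$ has expectation $\order(mB\lambda^2)$ over good pairs. Outside these events, the $\lambda$ transitions and the factorization therefore take $\order(qBm\lambda^8)$ expected work.

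\emph{Step 5: the recursion.} At a single site, replacing $\ell_i$ by $\bar\ell_i$ gives a mixture of at most $q\lambda+1$ truncated normal distributions. Since $|r_i|\le1$, rejection sampling from this mixture produces an exact draw in $\order(q\lambda)$ expected operations.

Given $(x^*,y)$, move up the recursion and couple the output of each stage maximally with an exact draw from its target. Use independent randomness in disjoint blocks, so that the exact draws from two halves combine to an exact draw from $\pi_1$. Declare failure if the pair is not good, an exact input lies outside $\mathcal A$, an exceptional event occurs, or a coupling fails. Failure has negligible probability, hence at most $\varepsilon/4$. Summing over stages, the expected work incurred without failure is at most $W=C_1qBn\lambda^{11}$.

By Markov's inequality, the probability of reaching the cap without failure is at most $\varepsilon/4$. With the cap, the expected work is at most $W+(4W/\varepsilon)(\varepsilon/4)=2W$. Finally, \eqref{eq:surrogate} at the root bounds the expected distance from the surrogate posterior to the true one by $\varepsilon/4$. The three errors sum to less than $\varepsilon$.
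\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
By induction, $\var(x_r)\preceq Q/(1-\rho^2)$ for all $r$. Let $s=t-M$. The first reduction below is unnecessary if $t\le M$, and the second if $t\le2M$.

\emph{Discarding old data.} The expected Kullback--Leibler divergence from $p(x_r\mid y_{1:r})$ to $p(x_r\mid y_{s+1:r})$ is the conditional mutual information $\mathcal I(x_r;y_{1:s}\mid y_{s+1:r})$. An update step cannot increase it, because $y_r$ depends on the past only through $x_r$.

For the forecast step, use coordinates in which $Q=I$. Given $y_{s+1:r}$, the states have a Gaussian prior times a log-concave likelihood. By the Bakry--\'Emery criterion \citep{BGL2014}, the conditional law of $E_{r+1}x_r$ satisfies a log-Sobolev inequality with constant $a=\rho^2/(1-\rho^2)$, normalized so that $\normal(0,I)$ has constant one. If the reference measure has log-Sobolev constant $a$, convolving both measures with $\normal(0,I)$ multiplies their divergence by at most $a/(1+a)$ \citep[the forward step in][]{Chen2022}. Here that factor is $\rho^2$. A related Wasserstein contraction is due to \citet{Whiteley2021}.

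Initially, $\mathcal I(x_{s+1};y_{1:s})\le\mathcal I(x_{s+1};x_s)\le\frac n2\log\frac1{1-\rho^2}$. By Pinsker's inequality and the choice of $M$, discarding $y_{1:s}$ changes the filter by at most $\varepsilon/4$ in expected total variation.

\emph{Discarding old states.} Restart the model from $x_{s-M}=0$. Couple the innovations up to time $s$ and use convexity of the divergence. The two laws of $x_{s+1}$ then differ by at most $\rho^{2M}n/\{2(1-\rho^2)\}$ in divergence, and so do the joint laws of all later states and data. Their total-variation distance is thus at most $\varepsilon/12$.

\emph{The window is an HV model.} Stack the at most $2M$ states of the restarted model, ordered by site and then by time. Matrices with the HV pattern are closed under multiplication. Hence $x_{ri}$ depends only on the standardized innovations $(r',j)$ with $r'\le r$ and $j\in\cs_i\cup\{i\}$. The stacked factor has the HV pattern for the ancestor sets
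\[
\{(r',j):j\in\cs_i\}\cup\{(r',i):r'<r\},
\]
which have size at most $2M(N+1)$. It can be computed in $\order(nM^2N^2)$ operations. The stacked covariance lies between $1/4$ and $(1-\rho)^{-2}$ times that of independent $\normal(0,Q)$ states. So its correlation matrix has condition number at most $16\kappa/(1-\rho)^4$.

Apply Theorem~\ref{thm:main} with tolerance $\varepsilon/4$, treating the states up to time $s$ as unobserved, and return the last state. Replacing the restarted law by the actual law adds at most three times their distance, or $\varepsilon/4$, to the expected error. Because of the cap on the work, it increases the expected cost by at most a constant factor.
\end{proof}

\end{document}
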